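# The entropy threshold for universality of products of i.i.d. random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a prime power $p^a$ and a distribution $\xi$ on $\mathbb Z/p^a$ that is neither uniform nor constant modulo $p$. We determine exactly how many independent $N\times N$ matrices with i.i.d. entries of law $\xi$ must be multiplied before the product itself is close in total variation to a product of uniform matrices. For a fixed number $k$ of factors, the distance is exponentially small in $N$ if $kH(\xi \bmod p^b)>\log p^b$ for all $1\le b\le a$. Otherwise it tends to $1$. For $0/1$ matrices and $p^a\geq 3$, the condition is $2^k>p^a$.

## 1. Introduction

Let $M_1,M_2,\dots$ be independent $N\times N$ matrices over $R=\mathbb Z/p^a$ with i.i.d. entries of law $\xi$, and let $U_1,U_2,\dots$ be independent uniform matrices. Lvov [Lv2] showed that $M_1\cdots M_kG$ is exponentially close in total variation to $U_1\cdots U_k$, where $G$ is uniform in $SL_N(R)$. The factor $G$ restricts the conclusion to invariants such as the cokernel, the span and the determinant.

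We ask for the exact number of factors at which $G$ can be dropped. There is an obvious obstruction, since the factors must carry enough entropy to fill the space of matrices. We show that there is no other. This gives sharp thresholds for:

- (A) universality of the product itself, and hence of all its statistics at once;
- (B) joint universality of a sequence of partial products;
- (C) mixing of the random walk on $GL_N(R)$ whose steps are i.i.d. matrices conditioned to be invertible;
- (D) factoring almost every matrix into $0/1$ matrices.

### 1.1 Previous work on products and on entropy thresholds

Universality for cokernels of products was proved by Nguyen and Van Peski [NV1, NV2], and for flags by Huang, Nguyen and Van Peski [HNV]. They build on Wood's moment method [W]. Lvov [Lv1, Lv2] obtained exponential rates by a replacement argument. All these results concern invariants of the product, and they hold already for one factor, so they do not see the threshold studied here.

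Mixing at an entropic time is known for various other chains; see [BCS, BV]. The mixing time there tends to infinity. Here it is a fixed integer, and we identify that integer.

We use several ideas from elsewhere.

- We replace rows one at a time, as is done for columns in [Lv1].
- We use the pinning method of Montanari [Mo], which was applied to ranks of random matrices in [CEGHR].
- We use the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [GGMT1, GGMT2] to find a subgroup in a conditional distribution. Abbe, Sandon, Shashkov and Viazovska [ASSV] used it in this way for Reed–Muller codes.
- The estimate (3.3) is a variant of the counts in [W], and the dichotomy in §3.4 resembles the density-restoring partitions of [GPW].

### 1.2 Outline

Throughout, $q=p^a$ and $\xi$ are fixed, and **$\xi$ is neither uniform on $R$ nor constant modulo $p$**. Entropies and $\log$ are to base $q$. Put
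$$h=\min_{1\le b\le a}\frac{H(\xi\bmod p^b)}{\log p^b}\in(0,1).$$

**Theorem 1.** *There are $C,c>0$, depending only on $q$ and $\xi$, with the following properties.*

*(a) If $kh>1$, then $d_{TV}(M_1\cdots M_k,\;U_1\cdots U_k)\le Cke^{-cN}$.*

*(b) If $k\geq 1$ and $kh\le1$, this distance tends to $1$ as $N\to\infty$.*

For example, over $\mathbb F_2$ two Bernoulli factors suffice exactly when the less likely value has probability above $0.1100\ldots$, the point where the binary entropy equals $1/2$.

The first half of the proof, in §2, shows that multiplication loses essentially no entropy until the product is saturated.

**Theorem 2.** *For fixed $k$, $H(M_1\cdots M_k)\ge \min(kh,1)N^2-o(N^2)$. Equality holds, up to $o(N^2)$, whenever $h=H(\xi)$, and in particular over $\mathbb F_p$.*

The idea is that an i.i.d. row can be replaced, with negligible gain of entropy, by a uniform row that is hidden with probability $h$ and revealed otherwise. For such rows the problem is linear algebra.

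An entropy deficit of $o(N^2)$ is far from closeness in total variation. In §3 we remove the deficit without spending another factor, by following an $L^{1+\kappa}$ norm as the rows of the product are exposed. Part (b) and the consequences (B)–(D) are proved at the end of §3. We treat only the rings $\mathbb Z/p^a$, and we do not optimize the constants.

## 2. The entropy of a product of i.i.d. random matrices

### 2.1 Notation and restatement of known results

We write $X_S$ for the rows of $X$ indexed by $S$, $|v|$ for the number of nonzero entries of $v$, and $\ell(W)=\log_p|W|$ for the length of a module. Kernels consist of column vectors. The letter $x$ denotes a row with i.i.d. entries of law $\xi$. We always assume that $N$ is large.

Fix $\alpha\in(0,1)$ such that all nontrivial Fourier coefficients of $\xi$ have modulus at most $\alpha$, and all atoms of $\xi\bmod p$ are at most $\alpha^a$. This is possible because two points of the support of $\xi$ differ by a unit. Note that $p\alpha\ge1$.

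We quote three results.

**Lvov's estimate** [Lv2, Theorem 1]. For $G$ uniform in $SL_N(R)$ and independent of the $M_i$, we have $d_{TV}(M_1\cdots M_kG,U_1\cdots U_k)\le Cke^{-cN}$. By transposition, $G$ may be put on the left. Since $U_1G$ has the law of $U_1$, it follows that
$$d_{TV}(U_1M_2\cdots M_k,\;U_1\cdots U_k)\le Cke^{-cN}.\tag{2.1}$$

For random elements $A,B$ of $R^N$, let $d[A;B]=H(A'-B')-\frac12H(A)-\frac12H(B)$, where $A',B'$ are independent copies of $A,B$.

**Polynomial Freiman–Ruzsa** [GGMT2, Theorem 1.3]. There is a subgroup $V\le R^N$ with $d[A;U_V]=O(q^3d[A;B])$, where $U_V$ is uniform on $V$. Now
$$d[A;U_V]=H(A\bmod V)+\tfrac12\log|V|-\tfrac12H(A),$$
and this is at least $\frac12\big|H(A)-\log|V|\big|$. Hence
$$H(A\bmod V)=O_q(d[A;B]),\qquad \log|V|\le H(A)+O_q(d[A;B]).\tag{2.2}$$

**Entropic Balog–Szemerédi–Gowers** [GGMT1, Lemma A.2]. For any jointly distributed $A,B$, with $Z=A+B$,
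$$\sum_z\mathbb P(Z=z)\,d[(A|Z=z);(B|Z=z)]\le 3I(A;B)+2H(Z)-H(A)-H(B).\tag{2.3}$$

We also need three elementary facts.

First, for every submodule $L$ of row vectors,
$$H(x\bmod L)\ge h\log|R^N/L|.\tag{2.4}$$
To see this, put $L_i=L+Re_1+\dots+Re_i$. Given $x_{i+1},\dots,x_N$, the class of $x$ modulo $L$ determines $x_ie_i$ modulo $L_{i-1}$. The module $L_i/L_{i-1}$ is cyclic, so this class has entropy at least $h\log|L_i/L_{i-1}|$. Now sum over $i$ using the chain rule.

Second, for a submodule $W$ of column vectors, let $\beta(W)$ be the largest atom of the random functional $x|_W$. Then
$$\beta(W)\le\alpha^{\ell(W)}.\tag{2.5}$$
Indeed, the $p$-torsion of $W$ has dimension $d\ge\ell(W)/a$. So $x|_W$ determines $d$ independent linear forms in $x\bmod p$, and these determine $d$ coordinates from the others.

Third, the corank of $M_1\bmod p$ is at least $d$ with probability at most $\binom Nd\alpha^{d^2}$. Take $d=\lceil N^{2/3}\rceil$ and use $|\ker AB|\le|\ker A||\ker B|$. For a product $X$ of at most $k$ of the $M_i$, with $k$ fixed, this gives
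$$\mathbb P\big(|\ker X|>e^{N^{3/4}}\big)\le ke^{-N},\qquad \mathbb E\log|\ker X|=o(N).\tag{2.6}$$

### 2.2 Replacing one row

Let $(X,Q,\mathcal C_0)$ be any random triple, where $X$ is an $N\times N$ matrix and $Q$ is an $n\times N$ matrix.

A *query* consists of four independent objects: $z$ uniform in $R^n$, $i$ uniform in $[N]$, a row $x$, and $w$ uniform in $R^N$. Its *answer* is $(zQ,e_iX,xX,wX)$. Queries are independent of each other and of the triple.

Fix a small $\varepsilon>0$. Put $T=\lceil\varepsilon N\rceil$, and let $t$ be independent and uniform in $\{0,\dots,T-1\}$. Let $\mathcal C$ consist of $\mathcal C_0$, $t$, and $t$ queries with their answers.

**Lemma 3.** *Let $(z,i,x,w)$ be a further query, and put $H_w=H(zQ+wX\mid z,w,\mathcal C)$. For $N\ge N_0(\varepsilon,q,\xi)$,*
$$H(zQ+xX\mid z,x,\mathcal C)\ge H_w-O_q(\varepsilon N),\tag{2.7}$$
$$H(zQ+xX\mid z,\mathcal C)\ge hN+(1-h)H_w-\mathbb E\log|\ker X|-O_q(\varepsilon N).\tag{2.8}$$

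*Proof.* Bold $\mathbf H$ and $\mathbf I$ denote entropy and mutual information conditional on $\mathcal C$ and on all queries in use, but not on their answers.

*Step 1: further answers are nearly independent.* Let $\eta_j$ be the entropy of an answer given its query, $\mathcal C_0$, and $j$ other queries with their answers. Then $4N\ge\eta_0\ge\eta_1\ge\dots\ge0$. For two disjoint groups of $n_1$ and $n_2$ further queries, the chain rule gives
$$\mathbf I(\text{first answers};\text{second answers})=\sum_{l=0}^{n_1-1}\mathbb E(\eta_{t+l}-\eta_{t+l+n_2})\le\frac{4n_1n_2}{\varepsilon}.\tag{2.9}$$

*Step 2: a subgroup.* Choose $\xi_0,\xi_1$ in the support of $\xi$ such that $u=\xi_1-\xi_0$ is a unit. From $L$ queries form
$$\Sigma_L=zQ+u(e_{i_1}+\dots+e_{i_L})X,$$
taking $z$ from the first. Put $F(L)=\mathbf H(\Sigma_L)\in[0,N]$. By pigeonhole there is a power of two $L=O_\varepsilon(1)$ with $F(2L)\le F(L)+\varepsilon^3N$. Conditioning on $L-1$ of the summands of $\Sigma_{2L}$ and using (2.9), we also get $F(L+1)\le F(L)+2\varepsilon^3N$.

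Let $A,B$ be copies of $\Sigma_L$ built from disjoint groups of queries, and let $Z=A+B$. A sum of independent uniform vectors is uniform, so $\mathbf H(Z)=F(2L)$. Also $\mathbf I(A;B)=O_\varepsilon(1)$.

Let $\mathcal D$ consist of $\mathcal C$, these $2L$ queries, and $Z$. By (2.3) and (2.2), there is a subgroup $V$, determined by $\mathcal D$, such that
$$\mathbf H(\bar A\mid Z)=O(\varepsilon^3N),\qquad \mathbb E\log|V|\le F(L)+O(\varepsilon^3N).\tag{2.10}$$
Here and below a bar denotes reduction modulo $V$. We also have
$$\mathbf H(A\mid Z)=\mathbf H(A,B)-\mathbf H(Z)\ge F(L)-O(\varepsilon^3N).$$

*Step 3: answers are nearly determined modulo $V$.* Let $\Delta$ be either $zQ$ or $ue_iX$, for a new query. Then $\mathbf H(A+\Delta)$ equals $F(L)$ or $F(L+1)$. By (2.9), $\mathbf H(A\mid\Delta,Z)\ge\mathbf H(A\mid Z)-O_\varepsilon(1)$. Thus
$$\mathbf I(\Delta;A+\Delta\mid Z)=\mathbf H(A+\Delta\mid Z)-\mathbf H(A\mid \Delta,Z)=O(\varepsilon^3N),$$
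and so
$$\mathbf H(\bar\Delta\mid Z)\le\mathbf I(\Delta;A+\Delta\mid Z)+\mathbf H(\bar A\mid Z)=O(\varepsilon^3N).$$
Summing over the rows of $X$ gives $H(\bar X\mid\mathcal D)=O(\varepsilon^3N^2)$, where $\bar X$ is $X$ with each row reduced modulo $V$.

Now let $v$ stand for $x$ or $w$, and take $n'=\lceil\varepsilon^2N\rceil$ new queries. The chain rule, data processing and (2.9) give
$$O(\varepsilon^3N^2)\ge\mathbf H(\overline{v_1X},\dots,\overline{v_{n'}X}\mid Z)\ge n'\Big(\mathbf H(\overline{vX}\mid Z)-\frac{4(n'+2L)}\varepsilon\Big).$$
Together with the bound for $\Delta=zQ$, this yields
$$\mathbf H(\overline{zQ+vX}\mid Z)=O(\varepsilon N)\qquad(v=x\text{ or }w).\tag{2.11}$$
By (2.9), conditioning on $Z$ changes $H_w$ by $O_\varepsilon(1)$. Therefore
$$H_w\le\mathbb E\log|V|+O(\varepsilon N).\tag{2.12}$$

*Step 4: the row $x$ supplies the entropy of $V$.* For a deterministic row $y$, put $\psi(y)=H(zQ+yX\mid z,\mathcal C)\in[0,N]$. Take $e=u(e_{i_1}+\dots+e_{i_L})$ and $x'$ from disjoint groups of queries. Conditioning on $x'X$ gives
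$$\psi(x'+e)\ge\psi(e)-\iota(x',e),$$
where $\iota(x',e)\ge0$ is the mutual information of $zQ+eX$ and $x'X$ given $z,\mathcal C$, for those values of $x'$ and $e$. By (2.9), $\mathbb E\iota=O_\varepsilon(1)$.

Condition on the event that the $i_l$ are distinct and $x'_{i_l}=\xi_0$ for all $l$. Its probability is bounded below independently of $N$, so $\iota$ still has bounded mean. The law of $e$ changes by $o(1)$ in total variation.

The conditional law of $x'+e$ has density
$$\binom{n_1(y)}{L}\Big/\Big(\binom NL\mathbb P(\xi=\xi_1)^L\Big)$$
at $y$ with respect to the law of $x$, where $n_1(y)$ counts the entries equal to $\xi_1$. This density tends to $1$ in probability, so the two laws differ by $o(1)$. Consequently, using (2.10),
$$\mathbf H(zQ+xX)=\mathbb E\psi(x)\ge F(L)-o(N)\ge\mathbb E\log|V|-O(\varepsilon N).\tag{2.13}$$
With (2.12), this proves (2.7).

*Step 5: the row $x$ also supplies entropy modulo $V$.* We have
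$$H(zQ+xX\mid z,\mathcal C)\ge H(zQ+xX\mid z,x,\mathcal D)+I(x;\overline{zQ+xX}\mid z,\mathcal D).$$
The first term is at least $\mathbb E\log|V|-O(\varepsilon N)$, by (2.13) and (2.9). By (2.11), the second is at least $H(\overline{xX}\mid X,\mathcal D)-O(\varepsilon N)$.

The homomorphism $x\mapsto\overline{xX}$ has image of size at least $q^N/(|V||\ker X|)$. So (2.4) bounds the sum of the two terms below by
$$hN+(1-h)\mathbb E\log|V|-\mathbb E\log|\ker X|-O(\varepsilon N).$$
Now (2.12) gives (2.8). ∎

### 2.3 Replacing one matrix

Let $X$ be a random matrix with $N$ columns, and let $\mathcal S$ be side information. Let $G_m$ be an independent uniform matrix with $m$ rows and the appropriate number of columns. Define
$$D_m(X\mid\mathcal S)=mN-H(G_mX\mid G_m,\mathcal S).$$
Real subscripts are rounded down. This quantity is nonnegative, nondecreasing in $m$, and $N$-Lipschitz in $m$.

**Proposition 4.** *Let $X$ be $N\times N$, with $\mathbb E\log|\ker X|=o(N)$. Let $M$ be an $n\times N$ i.i.d. matrix of law $\xi$, independent of $(X,\mathcal S)$. Uniformly for $m\le n\le N$,*
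$$D_m(MX\mid\mathcal S)\le D_{(m-hn)_+}(X\mid\mathcal S)+o(N^2),\tag{2.14}$$
$$H(MX\mid M,\mathcal S)\ge H(G_nX\mid G_n,\mathcal S)-o(N^2).\tag{2.15}$$

*Proof.* It suffices to prove both bounds with error $O(\varepsilon N^2)$, for each fixed small $\varepsilon$. For (2.14), the Lipschitz property lets us assume $2\varepsilon N\le m\le n-\varepsilon N$. Put $\lambda=\min(h,(m-\varepsilon N)/n)$.

Obtain $M^{(i)}$ from $M$ by replacing the first $i$ rows by independent uniform rows. Mark each new row independently as *hidden* with probability $\lambda$, and as *revealed* otherwise. Let $\mathcal R_i$ record the marks and the revealed rows.

Take $t$ as in §2.2. Let $\Pi=(e_{i_l}X,x_lX,w_lX)_{l\le t}$, for independent queries. Define
$$\Psi_i=H\big(G_{m+t}M^{(i)}X,\ \Pi\ \big|\ t,\ G_{m+t},\ \text{the queries},\ \mathcal R_i,\ \mathcal S\big).$$

We compare $\Psi_{i-1}$ and $\Psi_i$. Except with probability $p^{-m}$, column $i$ of $G_{m+t}$ is nonzero modulo $p$. An invertible row operation, depending only on this column, then turns it into the last basis vector. The other columns remain independent and uniform.

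Let $Q$ be $M^{(i)}X$ with row $i$ deleted. After the row operation, the output consists of $m+t-1$ rows $z_lQ$ and a final row $zQ+vX$. Here $v$ is the row being replaced, and $z$ and the $z_l$ are independent and uniform. Put $m-1$ of the pairs $(z_l,z_lQ)$ into $\mathcal C_0$, together with $\mathcal R_{i-1}$ and $\mathcal S$. The other $t$ pairs, with $\Pi$, form the $t$ answered queries of Lemma 3.

Only the final row depends on $v$. Therefore
$$\Psi_{i-1}-\Psi_i\ge H(zQ+xX\mid z,\mathcal C)-\lambda N-(1-\lambda)H_w-o(1).$$
By (2.8) and $\lambda\le h$, this is at least $-O(\varepsilon N)$. Sum over $i$, and discard $\Pi$ and the $t$ extra rows at a cost of $O(\varepsilon N^2)$:
$$H(G_mMX\mid G_m,\mathcal S)\ge H(G_mM^{(n)}X\mid G_m,\mathcal R_n,\mathcal S)-O(\varepsilon N^2).$$

With probability $1-o(1)$, the number $d$ of hidden rows is $\lambda n+o(N)$, and the corresponding $m\times d$ block of $G_m$ has rank $d$ modulo $p$. Reduce this block by row operations to $I_d$ stacked over zero.

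The last $m-d$ output rows are now $G'WX$. Here $W$ is the uniform matrix of revealed rows, and $G'$ is a uniform $(m-d)\times(n-d)$ matrix. With probability $1-o(1)$, $G'$ is surjective, and then $G'W$ is uniform. Given $X$ and all the revealed data, the first $d$ output rows are independent and uniform on the row span of $X$. They contribute at least $dN-o(N^2)$ to the entropy. Thus
$$D_m(MX\mid\mathcal S)\le D_{m-\lambda n}(X\mid\mathcal S)+O(\varepsilon N^2),$$
which gives (2.14).

For (2.15), make the same interpolation without $G_{m+t}$, conditioning on every row of $M^{(i)}$. Each step is then (2.7) with $Q=0$. ∎

*Proof of Theorem 2.* By (2.6), we may apply (2.14) $k$ times:
$$N^2-H(M_1\cdots M_k)\le D_N(M_1\cdots M_k)\le D_{(1-kh)_+N}(I)+o(N^2)=(1-kh)_+N^2+o(N^2).$$
The upper bound $H(M_1\cdots M_k)\le\min(kH(\xi),1)N^2$ is immediate. ∎

### 2.4 A refinement of the entropy bound

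Above the threshold, there is enough entropy to spare for us to reveal some rows of the last $k-1$ factors' product.

**Proposition 5.** *Fix $k$ with $kh>1$, and put $X=M_2\cdots M_k$. If $S\subset[N]$ and $|S|\le\min\big(h,\frac{kh-1}2\big)N$, then*
$$H(M_1X\mid X_S)\ge N^2-o(N^2).$$

*Proof.* Put $X'=M_3\cdots M_k$, with $X'=I$ if $k=2$. Put $s=|S|$ and $\mathcal S=((M_2)_S,X_S)$. Since $(1-h)N\le N-s$, two applications of (2.14) give
$$N^2-H(M_1X\mid X_S)\le D_{(1-h)N}\big((M_2)_{S^c}X'\mid\mathcal S\big)+o(N^2)\le D_m(X'\mid\mathcal S)+o(N^2),$$
where $m=((1-2h)N+hs)_+$. We are done if $m=0$, which is always so when $k=2$.

Otherwise $m+s\le\min(1,(k-2)h)N$. Apply (2.15) to $(M_2)_SX'$, with side information $(G_m,G_mX')$. By the chain rule,
$$H(G_mX'\mid G_m,\mathcal S)\ge H(G_{m+s}X'\mid G_{m+s})-sN-o(N^2).$$
So $D_m(X'\mid\mathcal S)\le D_{m+s}(X')+o(N^2)$. This is $o(N^2)$, by $k-2$ further applications of (2.14). ∎

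## 3. Universality results for the product itself

In §§3.1–3.5 we take $k=\lfloor1/h\rfloor+1\geq 2$, $X'=M_3\cdots M_k$ and $X=M_2X'$. Let $Y_m$ consist of the first $m$ rows of $M_1X$. We will prove
$$d_{TV}(M_1X,U_1X)\le Ce^{-cN}.\tag{3.1}$$

### 3.1 Choice of constants

Choose the following constants, in order.

1. Take $\varepsilon>0$ with $2\varepsilon\le\min(h,\frac{kh-1}2)$, and put $s=\lfloor\varepsilon N\rfloor$.
2. Take $\theta_0\in(0,1)$ such that, for every $n$, at most $\alpha^{-n/4}$ vectors $v\in R^n$ have $|v|\le\theta_0n$.
3. Take $\kappa\in(0,1)$ with $q^\kappa\le\alpha^{-\varepsilon/4}$. Put
$$r=1+\kappa,\qquad g=(p\alpha)^\kappa\ge1,\qquad\Theta=\alpha^{-\kappa s/10}.$$
4. Call $v\in R^N$ *sparse* if $|v|\le\theta N$, and put $\zeta=(1-(1-\alpha^2)\theta)^s$. Take $\theta>0$ so small that there are at most $\Theta$ sparse vectors and $\zeta^{-1}\le\Theta$.
5. Take $\eta\in(0,1)$ with $e^{2\eta N}\le\zeta^{-\kappa/r}$. In particular, $e^{4\eta N}\le\Theta$.

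### 3.2 Concentration

Let $(S,S')$ be an independent uniform pair of disjoint $s$-element subsets of $[N]$. Put
$$\mathsf B=(S,S',X_S,X_{S'}),\qquad \nu(\mathsf b)=\mathbb P\big(\mathsf B=\mathsf b,\ |\ker X'|\le e^{N^{3/4}}\big).$$
Given $\delta>0$, call a pair $(\mathsf b,y)$, where $y$ has $m$ rows, *regular* if
$$\mathbb P(\mathsf B=\mathsf b,\ Y_m=y)\le e^{\delta N^2}q^{-mN}\nu(\mathsf b).$$

**Lemma 6.** *For each $\delta>0$ there is $c>0$ such that, for all $0\le m\le N$, the pair $(\mathsf B,Y_m)$ is regular with probability at least $1-e^{-cN}$.*

*Proof.* Fix $S,S'$. Let $A$ be either $X_{S\cup S'}$ or this matrix stacked with $Y_m$. It is a function of the $kN$ independent rows of the factors. Changing one of these rows changes $A$ by a column times a row, for which there are at most $q^{3N}$ possibilities.

Let $\imath$ be minus the logarithm of the probability of the observed value of $A$. Fix $\rho>0$, and put $\pi=e^{-\rho^2kN/2}$. Let $u$ be least with $\mathbb P(\imath\le u)\ge\pi$. The event $\{\imath\le u\}$ involves at most $q^u$ values of $A$.

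By the bounded differences inequality, with probability at least $1-\pi$ we can reach this event by changing at most $\rho kN$ rows. So with that probability $A$ lies in a fixed set of size $q^{u+3\rho kN^2}$. It follows that $u\le\imath\le u+4\rho kN^2$ with probability at least $1-3\pi$. Since always $0\le \imath\le O(N^2)$, on this event $|\imath-H(A)|\le5\rho kN^2$.

By Proposition 5, $H(Y_m\mid X_{S\cup S'})\ge mN-o(N^2)$, uniformly in $m$. Apply the preceding estimate to both choices of $A$, with $\rho$ small. Outside an event of exponentially small probability, the observed values satisfy
$$\mathbb P(Y_m=y\mid\mathsf B=\mathsf b)\le e^{\delta N^2/2}q^{-mN}.$$
Finally, by (2.6), $\nu(\mathsf b)\ge\frac12\mathbb P(\mathsf B=\mathsf b)$ except with probability $2ke^{-N}$. ∎

### 3.3 The distribution of one more row

Norms and densities on $R^N$ are taken with respect to the uniform probability measure. A column $v$ gives the character $y\mapsto e^{2\pi i\,yv/q}$. For a submodule $W$, let $f_W$ be the part of the Fourier series of $f$ with frequencies in $W$. Equivalently, $f_W$ is the conditional expectation of $f$ given $y|_W$.

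**Lemma 7.** *There is $\delta_1>0$ with the following property. Let $\sigma$ be a measure of mass at most $1$ on triples $(S,S',X)$. Suppose that its image under $(S,S',X)\mapsto(S,S',X_S,X_{S'})$ is at most $e^{\delta_1N^2}\nu$. Let $f$ be the density of $xX$ under $\sigma$, with $x$ independent. Then $\|f\|_r\le2e^{\eta N}$, and for every proper submodule $W$,*
$$\|f-f_W\|_r\le4e^{\eta N}\zeta_W^{\kappa/r},\qquad\text{where }\ \zeta_W=\max_{v\notin W}\int\alpha^{2|X_Sv|}\,d\sigma.$$

*Proof.* *Step 1: a moment bound.* Let $\phi\ge0$ satisfy $\|\phi\|_{r/\kappa}=1$. Then $\phi$ has mean at most $1$, and $\phi\le q^{\kappa N}\le\alpha^{-s/2}$. Fix $X'$ with $|\ker X'|\le e^{N^{3/4}}$. Let $Z$ be an $s\times N$ i.i.d. matrix of law $\xi$, and let $x$ here have length $s$. We claim that, for some constant $\delta_1>0$,
$$\mathbb P_Z\Big(\max_y\mathbb E_x\phi(y+xZX')>e^{\eta N}\Big)\le e^{-2\delta_1N^2}.\tag{3.2}$$

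Fix $y$, and put $\psi(z)=\phi(y+zX')$. This function has mean at most $e^{N^{3/4}}$. Take $t=\lfloor c_1N\rfloor$, with $c_1>0$ so small that $q^t\le\alpha^{-\theta_0s/4}$. Let $x_1,\dots,x_t$ be independent copies of $x$.

Call $l$ *bad* if $x_l\bmod p$ is within Hamming distance $\theta_0s$ of the span of its predecessors. Given the predecessors, this has probability at most $p^t\alpha^{-s/4}\alpha^s\le\alpha^{s/2}$.

Every nontrivial $R$-linear combination of the other $x_l$ has more than $\theta_0s$ nonzero entries. To see this, divide the coefficients by their largest common power of $p$ and reduce modulo $p$. By Fourier inversion in each column of $Z$, the corresponding rows $x_lZ$ have joint density at most $(1+q^t\alpha^{\theta_0s})^N\le2$. Bounding the bad factors by $\alpha^{-s/2}$, we obtain
$$\mathbb E_Z\big(\mathbb E_x\psi(xZ)\big)^t=\mathbb E\prod_{l\le t}\psi(x_lZ)\le2e^{tN^{3/4}}\,\mathbb E\,\alpha^{-s\#\{\text{bad }l\}/2}\le2\big(2e^{N^{3/4}}\big)^t.$$
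Markov's inequality and a union bound over $y$ give (3.2), with $\delta_1=c_1\eta/4$.

*Step 2: the rows outside $S$.* Put $\mathsf c=(S,S',X_S)$. Let $\rho_{\mathsf c}$ be the density of $x_{S^c}X_{S^c}$ conditional on $\mathsf c$ under $\sigma$. Choose $\phi_{\mathsf c}\ge0$ with $\|\phi_{\mathsf c}\|_{r/\kappa}=1$ and $\langle\rho_{\mathsf c},\phi_{\mathsf c}\rangle=\|\rho_{\mathsf c}\|_r$. For $\mathsf c$ outside the support, take $\phi_{\mathsf c}=1$. Put
$$\Gamma=\max_y\mathbb E_x\phi_{\mathsf c}(y+x_{S'}X_{S'})\le q^N.$$
Then $\|\rho_{\mathsf c}\|_r\le\mathbb E_\sigma[\Gamma\mid\mathsf c]$.

Under $\nu$, condition on $S$, $S'$, $X'$ and $(M_2)_S$, and apply (3.2) with $Z=(M_2)_{S'}$. This gives $\nu(\Gamma>e^{\eta N})\le e^{-2\delta_1N^2}$. Therefore
$$\int\|\rho_{\mathsf c}\|_r^r\,d\sigma\le\int\Gamma^r\,d\sigma\le e^{r\eta N}+q^{2N}e^{-\delta_1N^2}\le(2e^{\eta N})^r.$$

*Step 3: the rows in $S$.* Let $\mu_{\mathsf c}$ be the law of $x_SX_S$. Then $f=\int\rho_{\mathsf c}*\mu_{\mathsf c}\,d\sigma$, which gives the bound on $\|f\|_r$.

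Consider the linear map $(\rho_{\mathsf c})_{\mathsf c}\mapsto f-f_W$, defined on arbitrary families of functions. Its norm from $L^1$ to $L^1$ is at most $2$. Since $|\hat\mu_{\mathsf c}(v)|\le\alpha^{|X_Sv|}$, Cauchy–Schwarz gives
$$\sum_{v\notin W}\Big|\int\hat\rho_{\mathsf c}(v)\hat\mu_{\mathsf c}(v)\,d\sigma\Big|^2\le\zeta_W\int\|\rho_{\mathsf c}\|_2^2\,d\sigma.$$
So its norm from $L^2$ to $L^2$ is at most $\zeta_W^{1/2}$. By Riesz–Thorin, its norm from $L^r$ to $L^r$ is at most $2\zeta_W^{\kappa/r}$. ∎

### 3.4 Sparse patterns

Lemma 7 shows that the next row is nearly uniform unless the earlier rows let us guess a vector $v$ for which $Xv$ is sparse. We now keep track of all such guesses.

Choose the remaining constants, in order.

6. Take $\gamma\in(0,\frac14)$ with $p^{3\gamma N}\le\min(e^{\eta N},\alpha^{-\theta_0N/2})$ and $\Theta^{8\gamma N}\le e^{\kappa\delta_1N^2/4}$.
7. Take $\Lambda>0$ with $\Theta^{\Lambda/N}\ge g$. Put $J_m=\gamma N(1+\Lambda/N)^{-m}$, so that $J_N\ge\gamma e^{-\Lambda}N$.
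8. Take $0<\delta\le\delta_1/4$ with $e^{2\delta N^2}\le\Theta^{J_N}$. Regularity refers to this $\delta$.

We first count submodules. At most $p^{Nl}$ submodules of $R^N$ contain a given one with quotient of length $l$. Indeed, we can adjoin one element of order $p$ in the quotient at a time, with at most $p^N$ choices each time.

For $l\le3\gamma N$ we claim that
$$\sum_{\ell(W)=l}\beta(W)^{rN}\le2(l+1)p^{-\kappa Nl}.\tag{3.3}$$
Let $W_0$ be generated by the $v\in W$ with $|v|\le\theta_0N$, and put $l_0=\ell(W_0)$. Fourier inversion on $W$, (2.5) and $p\alpha\geq1$ give
$$\beta(W)\le p^{l_0-l}\beta(W_0)+\alpha^{\theta_0N}\le p^{l_0-l}\alpha^{l_0}\big(1+\alpha^{\theta_0N/2}\big).$$
For a given $l_0$ there are at most $\alpha^{-Nl_0/4}p^{N(l-l_0)}$ choices of $W$. They contribute at most $2\alpha^{3Nl_0/4}p^{-\kappa N(l-l_0)}\le2p^{-\kappa Nl}$. This proves (3.3).

A *pattern* is a pair $\omega=(W,\tau)$, where $W\le R^N$ and $\tau:W\to R^N$ is a linear map whose image is generated by sparse vectors. Its *level* is $\ell(\tau W)$, and we put $K_\omega=\ker\tau$. Write $X\in\omega$ if $X|_W=\tau$ and $\ker X=K_\omega$.

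If $X\in\omega$, then $W=X^{-1}(\tau W)$. So each matrix has at most $\Theta^j$ patterns of level $j$. Its only pattern of level $0$ is $(\ker X,0)$.

Let $\mathcal T$ be the event that the following hold:

- the kernels of $X'$, $M_2$ and $X$ have size at most $e^{N^{3/4}}$;
- for $A=M_2$ and for $A=X$, the observed value $K$ of $\ker A$ satisfies $\mathbb P(\ker A=K)\ge e^{-\eta N}|K|^{-N}$.

The count of submodules gives $\sum_K|K|^{-N}\le aN+1$. With (2.6), this shows that $\mathcal T$ fails with exponentially small probability.

Form $\mathsf B_0,\mathsf B_1,\dots$ from the same $X$, using independent copies of $(S,S')$. Let $\mathcal E_m$ be the event that $\mathcal T$ holds and $(\mathsf B_l,Y_l)$ is regular for all $l<m$. By Lemma 6,
$$\mathbb P(\mathcal E_N)\ge1-e^{-cN}.\tag{3.4}$$

The row span of $X$ is the annihilator $K^\perp$ of $K=\ker X$. For $y\in(K^\perp)^m$ put
$$\pi_m(K,y)=\mathbb P(\ker X=K)\,(|K|q^{-N})^m.$$
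Thus $\pi_N$ is the law of $(\ker X,U_1X)$. Where the denominator is nonzero, define
$$f_m(\omega,y)=\frac{\mathbb P(X\in\omega,\ Y_m=y,\ \mathcal E_m)}{\pi_m(K_\omega,y)},\qquad A_m(j)=\sum_{\omega\text{ of level }j}\ \sum_y\pi_m(K_\omega,y)f_m(\omega,y)^r.$$
We will use two observations:
$$\sum_{\omega\text{ of level }j}\sum_y\pi_mf_m\le\Theta^j,\qquad\qquad \pi_m(K_\omega,y)\ge q^{-mN}e^{-o(N^2)}\ \text{ whenever }f_m(\omega,y)>0.\tag{3.5}$$

**Lemma 8.**

*(i) $A_0(0)\le1$, and $A_0(j)\le(\Theta^2p^{-\kappa N})^j$ for $1\le j\le2\gamma N$.*

*(ii) $A_m(j)\le\Theta^{-7j}$ for $1\le m\le N$ and $J_N\le j\le2\gamma N$.*

*(iii) For $0\le m<N$ and $0\le j\le\gamma N$,*
$$A_{m+1}(j)\le(1+8e^{-\eta N})^2g^jA_m(j)+\Theta^5\sum_{i=1}^aA_m(j+i)+e^{-N}\Theta^{-7\gamma N}.$$

*Proof of (i).* The first assertion follows from $f_0\le1$. For the second, note that $\ker X$ and $\mathcal T$ are determined by $X'$ and $\ker M_2$. By Jensen's inequality,
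$$A_0(j)=\mathbb E\sum_\omega\mathbb P(X\in\omega,\mathcal T\mid\ker X)^r\le\mathbb E\sum_\omega\mathbb P(X\in\omega,\mathcal T\mid X',\ker M_2)^r.$$

Fix $X'$ and $K_2=\ker M_2$. If $X\in(W,\tau)$, then $M_2$ has the level $j$ pattern $(W',\tau')$ given by
$$W'=K_2+X'W,\qquad\tau'(v+X'w)=\tau w\quad(v\in K_2,\ w\in W).$$
This assignment is injective, since $W=(X')^{-1}W'$ and $\tau=\tau'X'$. The conditional probability of the pattern is at most $\beta(W')^N/\mathbb P(\ker M_2=K_2)$.

Put $l_0=\ell(K_2)=o(N)$ and $l=l_0+j\le 3\gamma N$. For a given $W'$ of length $l$, there are at most $\Theta^j$ choices for the image of $\tau'$, and then at most $p^{jl}$ choices for $\tau'$. On $\mathcal T$ we have $\mathbb P(\ker M_2=K_2)^{-\kappa}\le e^{\eta N}p^{\kappa Nl_0}$. By (3.3),
$$A_0(j)\le e^{\eta N}\sum_{l_0}p^{\kappa Nl_0}(\Theta p^l)^j\cdot2(l+1)p^{-\kappa Nl}\le O(N^2)\,e^{\eta N}\big(\Theta e^{\eta N}p^{-\kappa N}\big)^j.$$
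Since $e^{4\eta N}\le\Theta$, this proves (i).

*Proof of (ii).* Let $\omega=(W,\tau)$ have level $j$. Under $\nu$ we have $\ell(X'W)\ge j-o(N)$. The condition $X_S|_W=\tau_S$ prescribes the restrictions to $X'W$ of $s$ rows of $M_2$. By (2.5), it has $\nu$-measure at most $\alpha^{s(j-o(N))}$.

On $\mathcal E_m$ the pair $(\mathsf B_{m-1},Y_{m-1})$ is regular. Summing the regularity bound over the $\mathsf b$ that satisfy this condition, and using (3.5), we get
$$f_m(\omega,y)\le e^{\delta N^2+o(N^2)}q^N\alpha^{s(j-o(N))}\le e^{2\delta N^2}\alpha^{sj}.$$
Hence $A_m(j)\le\Theta^j(e^{2\delta N^2}\alpha^{sj})^\kappa\le\Theta^{-8j}$.

*Proof of (iii).* Fix $\omega=(W,\tau)$ of level $j$ and $y$ with $f_m(\omega,y)>0$. Put $K=K_\omega$. Let $\sigma_0$ be the law of $X$ conditional on $\{X\in\omega,\ Y_m=y,\ \mathcal E_m\}$.

Adjoin the independent pair $(S,S')$ used in $\mathsf B_m$, and restrict to the event that $(\mathsf B_m,y)$ is regular. Call the resulting measure $\sigma$, and let $f$ be the density of $xX$ under it. The function $\tilde f=f/|K|$ is the corresponding density on $K^\perp$.

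Row $m+1$ of $M_1$ is independent of all the conditioning. So the contribution of $(\omega,y)$ to $A_{m+1}(j)$ is
$$\pi_m(K,y)\,f_m(\omega,y)^r\,\|\tilde f\|_{L^r(K^\perp)}^r.$$
For any function $F$ supported on $K^\perp$, the norm of $F/|K|$ in $L^r(K^\perp)$ is at most $\|F\|_r$. There are three cases.

*Case 1: $f_m(\omega,y)\le e^{-\delta_1N^2/2}$.* We use $\tilde f\le q^N$. By (3.5) and the choice of $\gamma$, these pairs contribute in total at most
$$q^{\kappa N}e^{-\kappa\delta_1N^2/2}\Theta^{\gamma N}\le e^{-N}\Theta^{-7\gamma N}.$$

For every other pair, regularity and (3.5) bound the image of $\sigma$ by $e^{\delta N^2+o(N^2)}\nu/f_m(\omega,y)\le e^{\delta_1N^2}\nu$. So Lemma 7 applies in the two remaining cases.

*Case 2: $\sigma_0(Xv\text{ is sparse})\le\zeta$ for every $v\notin W$.* If $u$ is not sparse, Maclaurin's inequality gives
$$\mathbb E_S\,\alpha^{2|u_S|}\le\big(1-(1-\alpha^2)|u|/N\big)^s\le\zeta.$$
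Hence $\zeta_W\le2\zeta$, and Lemma 7 gives $\|f-f_W\|_r\le8e^{-\eta N}$.

Under $\sigma$ we have $(xX)|_W=x\tau$. So $f_W$ is supported on $K^\perp$, and
$$f_W/|K|\le|W/K|\,\beta(\tau W)\le(p\alpha)^j.$$
Its mass is at most $1$, so its norm in $L^r(K^\perp)$ is at most $g^{j/r}$. Therefore $\|\tilde f\|_{L^r(K^\perp)}^r\le(1+8e^{-\eta N})^2g^j$. This gives the first term of (iii).

*Case 3: otherwise.* There are $v\notin W$ and a sparse $u$ with $\sigma_0(Xv=u)\ge\zeta/\Theta\ge\Theta^{-2}$. Extending $\tau$ by $v\mapsto u$ gives a pattern $\omega'$ on $W'=W+Rv$. It has the same kernel $K$, its level $j'$ satisfies $j<j'\le j+a$, and
$$f_m(\omega,y)\le\Theta^2f_m(\omega',y).$$
Since $W'/W$ is cyclic, $W/K$ is the kernel of a homomorphism $W'/K\to R$. So a given $\omega'$ arises from at most $p^{j'}\le e^{\eta N}$ patterns $\omega$. As $\|f\|_r\le2e^{\eta N}$, these pairs contribute at most
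$$e^{\eta N}(2e^{\eta N}\Theta^2)^r\sum_{i=1}^aA_m(j+i)\le\Theta^5\sum_{i=1}^aA_m(j+i).\qquad∎$$

### 3.5 Above the threshold

*Proof of Theorem 1(a).* Put
$$B_m(j)=\Theta^{-6j}\big(g^{-(N-m)j}+\Theta^{-J_m}\big).$$
We show by induction on $m\le N$ that
$$A_m(j)\le(1+e^{-\eta N/2})^mB_m(j)\qquad(0\le j\le2\gamma N).\tag{3.6}$$
For $m=0$ this follows from Lemma 8(i), because $\Theta^8\le\alpha^{-\kappa N}$.

Assume (3.6) for $m$. If $j\ge J_{m+1}$, Lemma 8(ii) gives $A_{m+1}(j)\le\Theta^{-7j}\le B_{m+1}(j)$.

If $j<J_{m+1}$, then $g^j\le\Theta^{\Lambda J_{m+1}/N}=\Theta^{J_m-J_{m+1}}$. It follows that
$$g^jB_m(j)\le B_{m+1}(j),\qquad B_m(j+i)\le\Theta^{-6}B_{m+1}(j)\quad(i\ge1),\qquad\Theta^{-7\gamma N}\le B_{m+1}(j).$$
Substituting these into Lemma 8(iii) proves (3.6) for $m+1$.

Now take $m=N$ and $j=0$, and put $F(K,y)=f_N((K,0),y)$. By (3.6) and (3.4),
$$\int F^r\,d\pi_N\le1+e^{-cN},\qquad\int F\,d\pi_N\ge1-e^{-cN}.$$
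For $F\ge0$ we have $F^r-1-r(F-1)\ge c_\kappa\min(|F-1|,|F-1|^2)$, with $c_\kappa>0$. Hence $\int|F-1|\,d\pi_N=O(e^{-cN/2})$.

The measure $F\pi_N$ is the law of $(\ker X,M_1X)$ restricted to $\mathcal E_N$, while $\pi_N$ is the law of $(\ker X,U_1X)$. This proves (3.1).

Multiplying on the right by further independent factors cannot increase total variation distance. So for every $k>1/h$,
$$d_{TV}(M_1M_2\cdots M_k,\;U_1M_2\cdots M_k)\le Ce^{-cN}.$$
Combining this with (2.1) completes the proof. ∎

### 3.6 At and below the threshold

*Proof of Theorem 1(b).* Reduce modulo a power $p^b$ that attains the minimum defining $h$, and take this quotient as $R$. Thus we may assume $H(\xi)=h$.

We claim that, with probability $1-o(1)$, the product $M_1\cdots M_k$ lies in a deterministic set $\mathcal A$ with
$$|\mathcal A|\le q^{N^2}N^{-N/2}.\tag{3.7}$$
By Chebyshev's inequality, with probability $1-o(1)$ the observed tuple $(M_1,\dots,M_k)$ has probability at least $q^{-khN^2}e^{-N\sqrt{\ln N}}$. This proves the claim if $kh<1$.

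If $kh=1$, then $k\ge2$. With probability $1-o(1)$, the columns of $M_1$ are distinct. As $\Pi$ ranges over the permutation matrices, the $N!$ tuples $(M_1\Pi,\Pi^{-1}M_2,M_3,\dots,M_k)$ are then distinct. They have the same probability and the same product. So the observed product has probability at least $N!\,q^{-N^2}e^{-N\sqrt{\ln N}}$, which again gives (3.7).

On the other hand, grouping vectors by their order gives $\mathbb E|\ker U_i|\le a+1$. Hence $K=\ker(U_2\cdots U_k)$ has bounded expected size. Given $U_2,\dots,U_k$, the product $U_1\cdots U_k$ is uniform on a set of size $q^{N^2}|K|^{-N}$. Therefore
$$\mathbb P(U_1\cdots U_k\in\mathcal A')=o(1)\quad\text{uniformly over sets with }|\mathcal A'|\le q^{N^2}N^{-N/4}.\tag{3.8}$$
Taking $\mathcal A'=\mathcal A$ finishes the proof. ∎

### 3.7 Consequences

**Corollary 9 (partial products).** *Fix $0=k_0<k_1<\dots<k_n$. The total variation distance between $(M_1\cdots M_{k_i})_{i=1}^n$ and $(U_1\cdots U_{k_i})_{i=1}^n$ is exponentially small in $N$ if every gap $k_{i+1}-k_i$ exceeds $1/h$. Otherwise it tends to $1$.*

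*Proof.* For the first assertion, apply Theorem 1(a) to each independent block of factors.

Suppose instead that the gap from $k_i$ to $k_{i+1}$ is at most $1/h$. Reduce as in §3.6, and let $\mathcal A$ be the set (3.7) for that block. Write $P_i$ for the product of the first $k_i$ factors, with $P_0=I$. In the i.i.d. model, $P_{i+1}\in P_i\mathcal A$ with probability $1-o(1)$.

In the uniform model, this event confines the product of the block, given $P_i$, to a set of size at most $|\ker P_i|^N|\mathcal A|$. Since $|\ker P_i|\le N^{1/4}$ with probability $1-o(1)$, the event has probability $o(1)$ by (3.8). ∎

**Corollary 10 (cutoff).** *Consider the random walk on $GL_N(R)$, started at the identity, whose steps have the law of $M_1$ conditioned to be invertible. For fixed $k\geq1$, its total variation distance from uniform at time $k$ tends to $1$ if $k\le\lfloor1/h\rfloor$, and is exponentially small in $N$ if $k>\lfloor1/h\rfloor$.*

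*Proof.* Condition both products in Theorem 1 to be invertible. This gives the walk at time $k$ and the uniform law on $GL_N(R)$, respectively. Both conditioning events have probability bounded below, by Lvov's estimate. So both conclusions of Theorem 1 persist. ∎

**Corollary 11 (factorization).** *Fix a prime power $q\ge3$ and $k\geq1$. If $2^k>q$, all but an exponentially small proportion of the $N\times N$ matrices over $\mathbb Z/q$ are products of $k$ square matrices with entries in $\{0,1\}$. If $2^k\le q$, the proportion of such products tends to $0$.*

*Proof.* Take $\xi$ uniform on $\{0,1\}$, so that $h=\log_q2$. The law of $U_1\cdots U_k$ dominates a constant multiple of the uniform law, since $U_2\cdots U_k$ is invertible with probability bounded below. Theorem 1(a) now gives the first assertion.

If $2^k\le q$, then (3.7) shows that all but $o(2^{kN^2})$ tuples have their product in a set of size $o(q^{N^2})$. This gives the second. ∎

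For instance, almost every matrix over $\mathbb F_3$ is a product of two $0/1$ matrices, but almost none over $\mathbb Z/4$ is.

### 3.8 Varying $a$

Suppose that $\xi$ takes values in $\mathbb Z_p$. Universality of the cokernel of a product holds modulo every $p^a$, whatever the number of factors. For the product itself, Theorem 1 says exactly how many $p$-adic digits are universal.

**Observation.** Let $k\ge2$ be fixed. The product of $k$ independent uniform $0/1$ matrices is asymptotically indistinguishable modulo $p^a$ from a product of $k$ Haar matrices when $p^a<2^k$. When $p^a\ge2^k$, the two laws are asymptotically mutually singular.
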